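# Stackelberg linear-quadratic differential game with cheap control of a follower and Hölder coefficients: sharp orders of convergence and growth of the optimal costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open-loop solution of a finite horizon linear-quadratic Stackelberg game is studied. The follower's control enters both cost functionals with a small weight $\varepsilon^2$, and the follower's state weight $D_v$ is positive definite on the range of its input matrix $B_v$. For twice continuously differentiable $B_v$ and $D_v$, Glizer and Turetsky obtained the limits of the optimal costs with the error $O(\varepsilon)$. Here the worst-case behaviour of these costs is determined for $B_v\in C^\alpha$, $D_v\in C^\beta$ and all $\alpha,\beta>0$, with the drift matrix and the leader's state weight in $C^{1/2}$. For $\alpha>1$, the exact order of the error is $\varepsilon^{\min\{2\alpha-2,\,2\beta,\,1\}}$. For $\alpha=1$, the convergence can be arbitrarily slow. For $\alpha<1$, both costs can be unbounded. Their sharp growth exponent is $2-2\alpha$ if $\alpha+\beta>1$, and it jumps to $2$ when $\alpha+\beta\le1$. All lower bounds are given by games with three states and scalar controls.

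**Keywords:** Stackelberg differential game, cheap control, Hölder coefficients, lower bounds, Young integral

## 1 Introduction

This paper asks how much smoothness is needed for the asymptotic solution of a Stackelberg game with cheap control of the follower, and what happens when this smoothness is absent.

The game was introduced by Glizer and Turetsky [1]. They approximate the optimal costs $J_u^*(\varepsilon)$ of the leader and $J_v^*(\varepsilon)$ of the follower by $\varepsilon$-free values $\bar J_u$ and $\bar J_v$ with the error $O(\varepsilon)$. They also design suboptimal controls of the same accuracy. Their analysis starts with a change of the state variable from [2], which involves derivatives of the follower's input matrix $B_v$ and state weight $D_v$. These two matrices are assumed to be of class $C^2$, and the other coefficients of class $C^1$.

Cheap control of the leader was treated in [3]. The recent work [4] deals with a zero-sum game with continuously differentiable coefficients and a degenerate weight of the fast state. For a single decision maker and constant coefficients, large transients of cheap control solutions are well understood (see, e.g., [5–7]). There they are associated with singular arcs of higher order. In the present paper, the nondegeneracy condition of [1], which excludes such arcs, is kept throughout, and only the smoothness is varied.

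Let $B_v\in C^\alpha$ and $D_v\in C^\beta$. Under the assumptions of Section 2, we obtain the following classification for $i=u,v$.

| Smoothness | Estimate valid for every game | Sharpness |
|---|---|---|
| $\alpha>1$ | $J_i^*-\bar J_i=O(\varepsilon^{\min\{2\alpha-2,2\beta,1\}})$ | the order is attained |
| $\alpha=1$ | $J_i^*-\bar J_i=o(1)$ | $o(1)$ can be arbitrarily slow |
| $\alpha<1,\ \alpha+\beta>1$ | $J_i^*=o(1)\,\varepsilon^{2\alpha-2}$ | $o(1)$ can be arbitrarily slow |
| $\alpha+\beta=1$ | $J_i^*=O(\varepsilon^{\delta-2})$, with $\delta>0$ depending on the game | no $\delta>0$ serves all games |
| $\alpha+\beta<1$ | $J_i^*=o(1)\,\varepsilon^{-2}$ | $o(1)$ can be arbitrarily slow |

In the last four rows, sharpness is understood along a sequence $\varepsilon\to0$. Thus, the $O(\varepsilon)$ estimate of the costs in [1] extends to the whole class if and only if $\alpha\ge3/2$ and $\beta\ge1/2$. Convergence of the costs extends to the whole class if and only if $\alpha\ge1$. We also show that the estimate of the follower's *control* in [1] needs more smoothness than is assumed there.

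The closest earlier idea known to us comes from pathwise stochastic control. Diehl, Friz and Gassiat [8] observed that a control multiplying a signal of unbounded variation makes the problem degenerate. Allan and Cohen [9] removed this degeneracy by penalizing the variation of the control. In our game, $B_v$ plays the role of the signal, and the primitive of the follower's control plays the role of the control. The penalty tends to zero, and we measure the effect on the cost of another player.

The proofs use Goh's transformation [10], a duality argument of the Aubin–Nitsche type [11], and Young's subdivision argument [12], as applied to differential equations by Lyons [13]. The examples build on Young's lacunary series [12] and on the drift produced by rapid oscillations (see, e.g., [14]). All the required estimates are proved below.

Section 2 formulates the problem, and Section 3 treats its solvability. Section 4 contains the estimates of the follower's response. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes the paper.

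We use the following notations.

1. $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the inner product of $L^2(0,t_f)$.
2. $C^\gamma$ is the Hölder space on $[0,t_f]$. For an integer $\gamma$, it is the space of $\gamma$ times continuously differentiable functions.
3. $V$ is the space of absolutely continuous functions $w$ with $w(0)=0$ and $\dot w\in L^2$.
4. $c$ denotes positive constants, which may depend on the game but not on the small parameters $\varepsilon$ and $h$.

## 2 Problem statement

### 2.1 Game formulation

The state $Z(t)\in\mathbb R^n$ satisfies
$$\dot Z=A(t)Z+B_u(t)u+B_v(t)v,\qquad t\in[0,t_f],\qquad Z(0)=Z_0.\tag{1}$$
Here $u(t)\in\mathbb R^r$ is the leader's control and $v(t)\in\mathbb R^s$ is the follower's control. With the normalization of [1], the players minimize
$$J_u(u,v)=\frac12\int_0^{t_f}\big[Z^TD_u(t)Z+u^Tu+\varepsilon^2v^TG_{u,v}(t)v\big]dt,\tag{2}$$
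$$J_v(u,v)=\frac12\int_0^{t_f}\big[Z^TD_v(t)Z+\varepsilon^2v^Tv+u^TG_{v,u}(t)u\big]dt.\tag{3}$$
All the coefficients are continuous, and the weights are symmetric. As in [1], we assume for all $t\in[0,t_f]$:

**(A1)** $B_v(t)$ has rank $s$.

**(A2)** $D_u(t)$ and $D_v(t)$ are positive semi-definite.

**(A3)** $G_{u,v}(t)$ and $G_{v,u}(t)$ are positive definite.

**(A4)** $B_v^T(t)D_v(t)B_v(t)$ is invertible.

Let $v_\varepsilon(u)$ minimize $J_v(u,\cdot)$, and put
$$F_i(u,\varepsilon)=J_i\big(u,v_\varepsilon(u)\big),\qquad i=u,v.$$
The open-loop Stackelberg solution consists of the minimizer $u_\varepsilon^*$ of $F_u(\cdot,\varepsilon)$ and the response $v_\varepsilon^*=v_\varepsilon(u_\varepsilon^*)$. The optimal costs are $J_i^*(\varepsilon)=F_i(u_\varepsilon^*,\varepsilon)$.

### 2.2 Smoothness classes

For $\alpha,\beta>0$, let $\mathcal G(\alpha,\beta)$ be the class of games (1)–(3) which satisfy (A1)–(A4) and
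$$B_v\in C^\alpha,\qquad D_v\in C^\beta,\qquad A,\,D_u\in C^{1/2}.$$
The games of [1] belong to $\mathcal G(2,2)$. For $\alpha>1$, we put
$$\theta=\min\{2\alpha-2,\ 2\beta,\ 1\}.$$

### 2.3 Objectives of the paper

Our objectives are:

(i) to estimate the optimal costs as $\varepsilon\to0$ for every game in $\mathcal G(\alpha,\beta)$;

(ii) to construct games, with data independent of $\varepsilon$, showing that these estimates cannot be improved.

## 3 Solvability of the game and of the reduced game

Let $\Phi(t,\tau)$ be the transition matrix of $A$, and let
$$(L_if)(t)=\int_0^t\Phi(t,\tau)B_i(\tau)f(\tau)\,d\tau,\qquad g(u)=\Phi(\cdot,0)Z_0+L_uu.$$
Then $Z=g(u)+L_vv$. The operators $L_i$ are bounded from $L^2$ to $C^{1/2}$.

**Proposition 1.** *For every $\varepsilon>0$, the game has a unique open-loop Stackelberg solution in $L^2$, and both controls are continuous.*

*Proof.* The follower's functional is strictly convex, and its minimizer is
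$$v_\varepsilon(u)=-(L_v^*D_vL_v+\varepsilon^2I)^{-1}L_v^*D_v\,g(u).\tag{4}$$
Hence $F_u(u,\varepsilon)$ is the sum of $\frac12\|u\|^2$ and a bounded nonnegative quadratic form of $g(u)$. Its Hessian is at least $I$, so it has a unique minimizer. The first-order conditions place $u_\varepsilon^*$ in the range of $L_u^*$, and $v_\varepsilon(u)$ in the range of $L_v^*$. Both ranges consist of continuous functions. ∎

Thus the solution is the same as in [1], where the controls are required to be continuous.

Now let $\alpha\ge1$, and put $E=AB_v-\dot B_v$. For $w\in V$, integration by parts gives $L_v\dot w=Kw$, where
$$(Kw)(t)=B_v(t)w(t)+\int_0^t\Phi(t,\tau)E(\tau)w(\tau)\,d\tau.$$
The operator $K$ is bounded on $L^2$. In the *reduced game*, the follower chooses any $w\in L^2$, the state is $Z=g(u)+Kw$, and the costs are (2), (3) with $\varepsilon=0$.

**Proposition 2.** *For $\alpha\ge1$, the operator $M=K^*D_vK$ is coercive on $L^2$, and the reduced game has a unique Stackelberg solution.*

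*Proof.* Put $P=(B_v^TD_vB_v)^{-1}B_v^TD_v$, $y=PKw$ and $x=Kw-B_vw$. Then
$$w=y-Px,\qquad \dot x=(A-EP)x+Ey,\qquad x(0)=0.$$
Therefore $\|w\|\le c\|y\|\le c\|D_v^{1/2}Kw\|$, which is the coercivity. The follower's response is
$$w_0(u)=-M^{-1}K^*D_v\,g(u).$$
The leader's problem is treated as in Proposition 1. ∎

We denote by $F_i(u,0)$ the reduced costs of the pair $(u,w_0(u))$. Let $\bar u$ be the minimizer of $F_u(\cdot,0)$, and put $\bar J_i=F_i(\bar u,0)$.

**Remark 1.** In this remark we use the smoothness assumptions and the notation of [1]. For a fixed $u$, the map from $w$ to the fast state $z_2$ is an affine bijection of $L^2$, since it is a Volterra operator of the second kind. Taking $z_2$ as the follower's control gives the problem of [1, Section 4.2.4]. Hence $\bar u$ and $\bar J_i$ are the zero-order control and costs found there.

Moreover, the solvability assumption (A7) of [1] always holds. Indeed, on a solution of the homogeneous zero-order boundary-value problem,
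$$\frac d{dt}\big(\bar\lambda_{u1,0}^T\bar z_{1,0}+\bar\lambda_{v1,0}^T\bar\mu_{1,0}\big)=-\bar z_0^TD_u\bar z_0-\bar\lambda_{u1,0}^TS_{u,1}\bar\lambda_{u1,0}.$$
Integration gives $D_u\bar z_0=0$ and $S_{u,1}\bar\lambda_{u1,0}=0$. Each of the pairs $(\bar z_{1,0},\bar\lambda_{v1,0})$ and $(\bar\mu_{1,0},-\bar\lambda_{u1,0})$ then solves the optimality system of a regular linear-quadratic problem with nonnegative weights and zero initial state. So both pairs vanish.

## 4 Asymptotic analysis of the follower's response

### 4.1 The case $\alpha\ge1$

**Lemma 1.** *Let $\alpha\ge1$, and put*
$$\eta(\varepsilon)=\max_{i=u,v}\ \sup_{\|u-\bar u\|\le1}|F_i(u,\varepsilon)-F_i(u,0)|.$$
*Then $\eta(\varepsilon)\to0$. If $\alpha>1$, then $\eta(\varepsilon)=O(\varepsilon^\theta)$.*

*Proof.* Write $\langle f,\psi\rangle_M=\langle Mf,\psi\rangle$. For $f\in L^2$, let $Rf\in V$ be the minimizer in
$$e_\varepsilon(f)^2=\min_{w\in V}\big(\|w-f\|_M^2+\varepsilon^2\|\dot w\|^2\big).$$
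The function $e_\varepsilon$ is a seminorm bounded by $\|\cdot\|_M$. Since $V$ is dense in $L^2$, it tends to zero pointwise, and hence uniformly on compact sets.

Testing the Euler equation for $Rf$ with $R\psi$, we obtain
$$\langle f-Rf,\psi\rangle_M=\langle f-Rf,\psi-R\psi\rangle_M+\varepsilon^2\big\langle (Rf)',(R\psi)'\big\rangle.$$
Consequently,
$$|\langle f-Rf,\psi\rangle_M|\le e_\varepsilon(f)\,e_\varepsilon(\psi).\tag{5}$$

Let $w_0=w_0(u)$. For $w\in V$,
$$2J_v(u,\dot w)=2F_v(u,0)+\|w-w_0\|_M^2+\varepsilon^2\|\dot w\|^2.$$
Thus $v_\varepsilon(u)=(Rw_0)'$ and $F_v(u,\varepsilon)-F_v(u,0)=\frac12e_\varepsilon(w_0)^2$.

Next, put $\psi=M^{-1}K^*D_u\big(g(u)+Kw_0\big)$. In the expansion of the leader's state cost about $w_0$, the linear term is $\langle Rw_0-w_0,\psi\rangle_M$. The quadratic term and the cost of $v$ are at most $c\,e_\varepsilon(w_0)^2$. By (5),
$$|F_i(u,\varepsilon)-F_i(u,0)|\le c\big(e_\varepsilon(w_0)^2+e_\varepsilon(\psi)^2\big),\qquad i=u,v.\tag{6}$$
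Since $L_u$ is compact on $L^2$, the functions $w_0$ and $\psi$ range over relatively compact sets. This proves that $\eta(\varepsilon)\to0$.

Let $\alpha>1$ and $\sigma=\theta/2\le1/2$. Then $B_v,E,D_u,D_v\in C^\sigma$. We have
$$(K^*f)(t)=B_v^T(t)f(t)+E^T(t)\int_t^{t_f}\Phi^T(\tau,t)f(\tau)\,d\tau.$$
Hence $K-B_v$, $K^*-B_v^T$ and $M_1=M-B_v^TD_vB_v$ are bounded from $L^2$ to $C^\sigma$. The identity
$$M^{-1}f=(B_v^TD_vB_v)^{-1}\big(f-M_1M^{-1}f\big)$$
shows that $M^{-1}$ is bounded on $C^\sigma$. Therefore $w_0$ and $\psi$ range over bounded subsets of $C^\sigma$.

Take $f$ in such a subset, extend it by zero to $t<0$, and set $w(t)=\varepsilon^{-1}\int_{t-\varepsilon}^tf$. Then $w\in V$. The quantity $|w-f|+\varepsilon|\dot w|$ is at most $c$ for $t<\varepsilon$, and at most $c\varepsilon^\sigma$ for $t>\varepsilon$. So $e_\varepsilon(f)^2\le c(\varepsilon+\varepsilon^{2\sigma})$, and (6) completes the proof. ∎

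### 4.2 The case $\alpha<1$

First assume that $\alpha+\beta\ge1$. If $\beta\ge1$, we replace it by a number in $(1-\alpha,1)$.

By (A4), there is a polynomial matrix $\widetilde B$, close to $B_v$, such that $\widetilde B^TD_vB_v$ is invertible on $[0,t_f]$. Put
$$B(t)=\Phi(0,t)B_v(t),\qquad H(t)=\widetilde B^T(t)D_v(t)\Phi(t,0).$$
Then $B\in C^\alpha$, $H\in C^\beta$, and $HB$ is invertible.

Extend $B$ and $H$ as constants beyond $t_f$. Let $B_h(t)$ and $H_h(t)$ be their averages over $[t,t+h]$. These functions are of class $C^1$ and are bounded in $C^\alpha$ and $C^\beta$, respectively. Also,
$$|B_h-B|\le ch^\alpha,\qquad|\dot B_h|\le ch^{\alpha-1},\qquad|H_h-H|\le ch^\beta.\tag{7}$$
For small $h$, the matrix $N_h=H_hB_h$ has a uniformly bounded inverse. We put
$$\Lambda=1\ \text{ if }\alpha+\beta>1,\qquad\Lambda=\ln(1/h)\ \text{ if }\alpha+\beta=1.$$

**Lemma 2.** *Let $\alpha<1$ and $\alpha+\beta\ge1$. There is $\kappa>0$ such that, for all small $h$, every solution of*
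$$\dot x=-B_hN_h^{-1}\dot H_h\,x,\qquad H_h(t_1)x(t_1)=0,$$
*satisfies $|x(t)|\le2e^{\kappa\Lambda(t-t_1)}|x(t_1)|$ for $0\le t_1\le t\le t_f$.*

*Proof.* Differentiation shows that $H_hx\equiv0$. Let $\Pi(t)$ be the orthogonal projector onto the orthogonal complement of the range of $B_h(t)$. Then $\Pi\dot x=0$, and
$$|\Pi(t)-\Pi(t')|\le c\min\{|t-t'|^\alpha,\ h^{\alpha-1}|t-t'|\}.$$
Any vector has the form $\xi=\Pi\xi+B_h\nu$, where $N_h\nu=H_h\xi-H_h\Pi\xi$. Hence, at every time,
$$|\xi|\le c\big(|\Pi\xi|+|H_h\xi|\big).\tag{8}$$

Consider an interval $I$ of length at most $\tau/\Lambda$. The constants $\tau\le1$ and $\lambda>0$ will be fixed below. Put
$$\bar x=\max_I|x|,\qquad S=\sup_{t,t'\in I,\ t\ne t'}\frac{|x(t)-x(t')|}{|t-t'|^\beta+\lambda\Lambda|t-t'|}.$$
The number $S$ is finite, since $x\in C^1$.

Take $t'<t$ in $I$, and put $\ell=t-t'$ and $\ell_j=2^{-j}\ell$. Let $\Sigma_j$ be the left Riemann–Stieltjes sum for $\int_{t'}^t\Pi\,dx$ with the step $\ell_j$. Then $\Sigma_0=\Pi(t')(x(t)-x(t'))$ and $\Sigma_j\to0$.

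The difference $\Sigma_j-\Sigma_{j-1}$ consists of $2^{j-1}$ terms. Each is the product of an increment of $\Pi$ and an increment of $x$ over intervals of length $\ell_j$. Summing over $j$, we get
$$|\Sigma_0|\le cS\ell\sum_{j\ge1}\Big(\min\{\ell_j^{\alpha+\beta-1},\,h^{\alpha-1}\ell_j^\beta\}+\lambda\Lambda\ell_j^\alpha\Big)\le cS\ell\Lambda(1+\lambda\tau^\alpha).$$
For $\alpha+\beta>1$, the sum of the minima is bounded by a geometric series. For $\alpha+\beta=1$, the minima with $\ell_j\ge h$ contribute at most $\log_2(1/h)$, and the others contribute $O(1)$.

Since $H_hx\equiv0$, we also have
$$\big|H_h(t')(x(t)-x(t'))\big|=\big|(H_h(t')-H_h(t))x(t)\big|\le c\bar x\ell^\beta.$$
Now (8) gives
$$S\le c_1\bar x+c_1(\lambda^{-1}+\tau^\alpha)S,$$
with $c_1$ independent of $h$, $\lambda$ and $\tau$.

Fix $\lambda=4c_1$. Then fix $\tau$ so that $c_1\tau^\alpha\le1/4$ and $2c_1(\tau^\beta+\lambda\tau)\le1/2$. We obtain $S\le2c_1\bar x$, so the oscillation of $x$ on $I$ is at most $\bar x/2$. Thus $|x|$ at most doubles on each interval of length $\tau/\Lambda$. The lemma follows with $\kappa=\tau^{-1}\ln2$. ∎

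The next lemma bounds the whole trajectory by the quantity which the follower pays for, namely
$$\mathcal N_\varepsilon(v)=\big(\|D_v^{1/2}L_vv\|^2+\varepsilon^2\|v\|^2\big)^{1/2}.$$

**Lemma 3.** *Let $\alpha<1$. For all small $\varepsilon$ and all $v\in L^2$,*
$$\|L_vv\|\le c\,\varepsilon^{-\gamma}\mathcal N_\varepsilon(v).\tag{9}$$
*Here $\gamma=1-\alpha$ if $\alpha+\beta>1$, and $\gamma=1$ if $\alpha+\beta<1$. If $\alpha+\beta=1$, then $\gamma\in(0,1)$ depends on the game.*

*Proof.* The inequality with $\gamma=1$ follows from the boundedness of $L_v$. So let $\alpha+\beta\ge1$.

Put $\zeta(t)=\Phi(0,t)(L_vv)(t)$ and $y=H\zeta$. Then $\dot\zeta=Bv$, $\zeta(0)=0$ and $\|y\|\le c\,\mathcal N_\varepsilon(v)$. Let
$$Q=I-B_hN_h^{-1}H_h,\qquad x=Q\zeta.$$
We have $QB_h=0$, $H_hQ=0$ and
$$\dot Q=-Q\dot B_hN_h^{-1}H_h-B_hN_h^{-1}\dot H_hQ.$$
Therefore
$$\dot x=-B_hN_h^{-1}\dot H_hx+Qf,\qquad f=(B-B_h)v-\dot B_hN_h^{-1}H_h\zeta.$$

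By (7), $|H_h\zeta|\le|y|+ch^\beta|\zeta|$. Since $\zeta=x+B_hN_h^{-1}H_h\zeta$ and $h^{\alpha+\beta-1}\le1$, we obtain for small $h$
$$|\zeta|\le c(|x|+|y|),\qquad|f|\le c\big(h^\alpha|v|+h^{\alpha-1}|y|+|x|\big).\tag{10}$$
Both $x$ and $Qf$ lie in the kernel of $H_h$. Hence Lemma 2 applies to each term of the variation of constants formula. Gronwall's inequality then gives
$$|x(t)|\le ce^{\kappa\Lambda(t-t_1)}\big(|x(t_1)|+h^{\alpha-1}\|y\|+h^\alpha\|v\|\big),\qquad t\ge t_1.\tag{11}$$
If $\alpha+\beta>1$, take $t_1=0$ and $h=\varepsilon$. Then (10) and (11) yield (9).

Let $\alpha+\beta=1$. By homogeneity, we may assume that $\mathcal N_\varepsilon(v)=\varepsilon$. Then $\|v\|\le1$ and $\|y\|\le c\varepsilon$. The function $y$ is bounded in $C^{\delta_0}$, where $\delta_0=\min\{\beta,1/2\}$. Comparing $y(t)$ with its average over an interval of length $\varepsilon$, we get $\max|y|\le c\varepsilon^{\delta_0}$.

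Divide $[0,t_f]$ into a fixed number $m$ of intervals of length at most $\alpha/(2\kappa)$. Put $\delta_k=(\alpha/2)^k\delta_0$. Suppose that $|\zeta|\le c\varepsilon^{\delta_k}$ at the left end of the $(k+1)$-th interval. This is true for $k=0$.

Apply (11) on that interval with $h=\varepsilon^{\delta_k}\ge\varepsilon$. The exponential factor is at most $h^{-\alpha/2}$, and the sum in parentheses is at most $ch^\alpha$. By (10), $|\zeta|\le c\varepsilon^{\delta_{k+1}}$ on the whole interval. After $m$ steps, we obtain (9) with $\gamma=1-\delta_m$. ∎

## 5 Main results

### 5.1 Convergence of the optimal costs

**Theorem 1.** *Let the game belong to $\mathcal G(\alpha,\beta)$ with $\alpha\ge1$. Then $u_\varepsilon^*\to\bar u$ in $L^2$ and $J_i^*(\varepsilon)\to\bar J_i$, $i=u,v$. If $\alpha>1$, then, for all small $\varepsilon$,*
$$\|u_\varepsilon^*-\bar u\|\le c\varepsilon^\theta,\qquad|J_i^*(\varepsilon)-\bar J_i|\le c\varepsilon^\theta,\qquad F_u(\bar u,\varepsilon)-J_u^*(\varepsilon)\le c\varepsilon^{2\theta}.\tag{12}$$

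*Proof.* The functional $\Delta=F_u(\cdot,\varepsilon)-F_u(\cdot,0)$ is a polynomial of degree at most two. Hence, for $\|\xi\|\le1$,
$$|\langle\nabla\Delta(\bar u),\xi\rangle|=\tfrac12|\Delta(\bar u+\xi)-\Delta(\bar u-\xi)|\le\eta(\varepsilon).$$
Since $\nabla F_u(\bar u,0)=0$, we have $\|\nabla F_u(\bar u,\varepsilon)\|\le\eta(\varepsilon)$. The Hessian of $F_u(\cdot,\varepsilon)$ is at least $I$. Therefore
$$\|u_\varepsilon^*-\bar u\|\le\eta(\varepsilon),\qquad F_u(\bar u,\varepsilon)-J_u^*(\varepsilon)\le\tfrac12\eta(\varepsilon)^2.$$
The functionals $F_i(\cdot,0)$ are Lipschitz on bounded sets, so $|J_i^*(\varepsilon)-\bar J_i|\le c\,\eta(\varepsilon)$ for small $\varepsilon$. It remains to apply Lemma 1. ∎

**Remark 2.** The last quantity in (12) is the loss of a leader who announces the $\varepsilon$-free control $\bar u$ to an optimally responding follower. For $\alpha\ge3/2$ and $\beta\ge1/2$, and in particular for the games of [1], this loss is $O(\varepsilon^2)$.

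### 5.2 Growth of the optimal costs

**Theorem 2.** *Let the game belong to $\mathcal G(\alpha,\beta)$ with $\alpha<1$. Then, for $i=u,v$ and $\varepsilon\to0$:*

*(a) if $\alpha+\beta>1$, then $J_i^*(\varepsilon)=o(\varepsilon^{2\alpha-2})$;*

*(b) if $\alpha+\beta=1$, then $J_i^*(\varepsilon)=O(\varepsilon^{\delta-2})$ for some $\delta>0$ depending on the game;*

*(c) if $\alpha+\beta<1$, then $J_i^*(\varepsilon)=o(\varepsilon^{-2})$.*

*Proof.* We show that $J_i^*=o(\varepsilon^{-2\gamma})$, where $\gamma>0$ is given by Lemma 3.

Put $v_\varepsilon=v_\varepsilon(0)$, and fix $\mu>0$. Choose $\tilde v\in L^2$, independent of $\varepsilon$, at which the functional $\|D_v^{1/2}(g(0)+L_vv)\|^2$ is within $\mu$ of its infimum. By the optimality of $v_\varepsilon$,
$$\mathcal N_\varepsilon(\tilde v-v_\varepsilon)^2=2J_v(0,\tilde v)-2J_v(0,v_\varepsilon)\le\mu+\varepsilon^2\|\tilde v\|^2.$$
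Lemma 3 gives $\limsup\varepsilon^\gamma\|L_vv_\varepsilon\|\le c\sqrt\mu$. Since $\mu$ is arbitrary, $\|L_vv_\varepsilon\|=o(\varepsilon^{-\gamma})$.

Moreover, $\varepsilon^2\|v_\varepsilon\|^2\le2J_v(0,0)$. Hence $J_u^*\le F_u(0,\varepsilon)=o(\varepsilon^{-2\gamma})$. Finally,
$$J_v^*\le J_v(u_\varepsilon^*,0)\le c(1+\|u_\varepsilon^*\|^2)\le c(1+J_u^*).\qquad∎$$

### 5.3 Sharpness of the estimates

In the next two theorems, $\phi$ is any positive function with $\phi(\varepsilon)\to0$ as $\varepsilon\to0$. All the games have $n=3$ and $r=s=1$, and the inequalities hold for both $i=u$ and $i=v$.

**Theorem 3.** *(a) For $\alpha>1$ and $\beta>0$, there is a game in $\mathcal G(\alpha,\beta)$ such that, for all small $\varepsilon$,*
$$\|u_\varepsilon^*-\bar u\|\ge c\varepsilon^\theta,\qquad J_i^*(\varepsilon)-\bar J_i\ge c\varepsilon^\theta,\qquad F_u(\bar u,\varepsilon)-J_u^*(\varepsilon)\ge c\varepsilon^{2\theta}.$$

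*(b) There is a game satisfying (A1)–(A4), with $B_v\in C^1$ and all other coefficients in $C^\infty$, such that $J_i^*(\varepsilon)-\bar J_i\ge\phi(\varepsilon)$ along a sequence $\varepsilon\to0$.*

**Theorem 4.** *Let $0<\alpha<1$ and $\beta>0$. In each of the following cases, there is a game in $\mathcal G(\alpha,\beta)$ for which the stated inequality holds along a sequence $\varepsilon\to0$:*

*(a) for every $\beta$: $\ J_i^*(\varepsilon)\ge\phi(\varepsilon)\varepsilon^{2\alpha-2}$;*

*(b) for $\alpha+\beta=1$ and any given $\delta\in(0,1)$: $\ J_i^*(\varepsilon)\ge\varepsilon^{\delta-2}$;*

*(c) for $\alpha+\beta<1$: $\ J_i^*(\varepsilon)\ge\phi(\varepsilon)\varepsilon^{-2}$.*

*There is also a game in $\mathcal G(\alpha,\beta)$ with $J_i^*(\varepsilon)\ge c\,\varepsilon^{2\alpha-2}/\ln^4(1/\varepsilon)$ for all small $\varepsilon$. In this game and in (a), all coefficients except $B_v$ are in $C^\infty$.*

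Both theorems are proved in the next section.

**Remark 3.** The optimal value of a one-player cheap control problem is monotone in $\varepsilon$ and always has a finite limit. The growth in Theorem 4 arises because the follower moves a part of the state for which only the leader pays. This requires a singular $D_v$, which (A2) and (A4) allow. The matrix $D_v$ in the supply chain example of [1] is singular as well.

## 6 Examples

### 6.1 Model description

Let $t_f=3$. Fix a smooth function $\rho\ge0$, supported in $[2,3]$, with $\int\rho=1$. Write $z=\mathrm{col}(Z_1,Z_2)$, and consider the game
$$\dot z=B(t)v,\quad z(0)=\mathrm{col}(0,1),\qquad\dot Z_3=b(t)v+u,\quad Z_3(0)=1,$$
$$J_u=\frac12\int_0^3\big[\rho Z_3^2+u^2+\varepsilon^2v^2\big]dt,\qquad J_v=\frac12\int_0^3\big[z^TD(t)z+\varepsilon^2v^2+u^2\big]dt.$$
The function $b$ vanishes on $[2,3]$. The choices of $B$ and $D$ below satisfy $D\ge0$ and $B^TDB>0$, so (A1)–(A4) hold.

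The follower's response $v_\varepsilon$ does not depend on $u$. Put
$$m_\varepsilon=\min_v\int_0^3\big[z^TDz+\varepsilon^2v^2\big]dt,\qquad p_\varepsilon=1+\int_0^2bv_\varepsilon\,dt.$$
On $[2,3]$, we have $Z_3(t)=p_\varepsilon+\int_0^tu$.

Let $u_1$ minimize $\int_0^3[\rho(1+\int_0^tu)^2+u^2]dt$, and let $k_u>0$ be the minimum. The gradient of this functional at $u=0$ is nonzero, so $k_v=\|u_1\|^2>0$. By homogeneity,
$$u_\varepsilon^*=p_\varepsilon u_1,\qquad2J_u^*=k_up_\varepsilon^2+\varepsilon^2\|v_\varepsilon\|^2,\qquad2J_v^*=k_vp_\varepsilon^2+m_\varepsilon.\tag{13}$$

We will use the following standard fact. If $0<\gamma<1$, $|\varphi_k|\le c$ and $|\dot\varphi_k|\le c2^k$, then $\sum_k2^{-k\gamma}\varphi_k\in C^\gamma$. To see this, split the sum for an increment over $[t',t]$ at $2^{-k}\approx t-t'$.

### 6.2 Lower bounds for the rate of convergence

In this subsection and the next one,
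$$B=\mathrm{col}(1,a),\qquad z^TDz=d(t)Z_1^2+\rho(t)Z_2^2,\tag{14}$$
where $d>0$, $a\in C^1$, and $a=0$ on $[2,3]$. With $w=Z_1\in V$, the follower minimizes
$$\langle dw,w\rangle+\varepsilon^2\|\dot w\|^2+\big(1-\langle\dot a,w\rangle\big)^2.$$
Define $f_\varepsilon\in V$ by
$$\langle df_\varepsilon,w\rangle+\varepsilon^2\langle\dot f_\varepsilon,\dot w\rangle=\langle\dot a,w\rangle\qquad\text{for all }w\in V.$$
The Euler equation gives the minimizer and the minimum:
$$w_\varepsilon=m_\varepsilon f_\varepsilon,\qquad m_\varepsilon=\frac1{1+\langle\dot a,f_\varepsilon\rangle}=1-\langle\dot a,w_\varepsilon\rangle.$$
The same formulas hold in the reduced game, with $f_0=\dot a/d$. Moreover,
$$\langle\dot a,f_0-f_\varepsilon\rangle=\big\langle d(f_0-f_\varepsilon),f_0-f_\varepsilon\big\rangle+\varepsilon^2\|\dot f_\varepsilon\|^2.$$
In particular, $0<m_0\le m_\varepsilon\le1$.

Extend $f_0$ and $f_\varepsilon$ by zero to $t<0$. Then $\|f_0-f_0(\cdot-h)\|\le2\|f_0-f_\varepsilon\|+h\|\dot f_\varepsilon\|$. Consequently,
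$$m_\varepsilon-m_0\ge m_0^2\langle\dot a,f_0-f_\varepsilon\rangle\ge c\|f_0-f_0(\cdot-h)\|^2,\qquad0<h\le\varepsilon.\tag{15}$$

*Proof of Theorem 3.* Take $b=a$, so that $p_\varepsilon=m_\varepsilon$. Formula (13) also holds for the reduced game, with the $\varepsilon$-term omitted. Hence $\|u_\varepsilon^*-\bar u\|$ and $J_i^*-\bar J_i$ are at least $c(m_\varepsilon-m_0)$. Also, $F_u(\bar u,\varepsilon)-J_u^*\ge\frac12\|u_\varepsilon^*-\bar u\|^2$. It remains to estimate (15) from below.

For a summable sequence $\mu_k\ge0$, put $W(t)=\sum_{k\ge1}\mu_k\sin(2^k\pi t)$. By orthogonality,
$$\int_{1/2}^{3/2}|W(t)-W(t-2^{-k})|^2dt\ge2\mu_k^2.\tag{16}$$
Fix a smooth function $a_0$ with $\dot a_0=1$ on $[0,3/2]$ and $a_0=0$ on $[2,3]$. There are three cases.

- If $\theta=1$, take $a=a_0$ and $d=1$. Then $\|f_0-f_0(\cdot-\varepsilon)\|^2\ge\varepsilon$.
- If $\theta=2\beta<1$, take $\mu_k=2^{-k\beta}$, $a=a_0$ and $1/d=1+\sum_k\mu_k+W$. Then $d\in C^\beta$.
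- If $\theta=2\alpha-2<1$, take $\mu_k=2^{-k(\alpha-1)}$, $d=1$ and $a(t)=\int_0^tW$ on $[0,2]$. Since $a(2)=\dot a(2)=0$, we have $a\in C^\alpha$.

In the last two cases, $f_0-W$ is constant on $[0,3/2]$. Apply (15) and (16) with $h=2^{-k}\in(\varepsilon/2,\varepsilon]$. This gives $m_\varepsilon-m_0\ge c\varepsilon^\theta$ and proves (a).

For (b), choose $k_1<k_2<\dots$ with $\phi(2^{-k_j})\le j^{-5}$, and set
$$\mu_{k_j}=j^{-2},\qquad\mu_k=0\ \text{ for all other }k.\tag{17}$$
Use the third construction with these coefficients. Then $a\in C^1$, and $m_\varepsilon-m_0\ge cj^{-4}$ for $\varepsilon=2^{-k_j}$. This gives (b) for all large $j$. ∎

### 6.3 Growth caused by the input matrix alone

Take (14) with $d=1$ and with $a$ supported in $[1,2]$. Then
$$f_\varepsilon-\varepsilon^2\ddot f_\varepsilon=\dot a,\qquad f_\varepsilon(0)=\dot f_\varepsilon(3)=0.$$
Let $\mathcal E_\varepsilon(t)=(2\varepsilon)^{-1}e^{-|t|/\varepsilon}$. The convolution $\mathcal E_\varepsilon*\dot a$ solves the same differential equation. Its value at $0$, and $\varepsilon$ times its derivative at $3$, are $O(e^{-1/\varepsilon})$. So it differs from $f_\varepsilon$ by a combination of $e^{-t/\varepsilon}$ and $e^{(t-3)/\varepsilon}$ with coefficients $O(e^{-1/\varepsilon})$. Thus, uniformly on $[0,3]$,
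$$v_\varepsilon=m_\varepsilon(\mathcal E_\varepsilon*\dot a)'+O(\varepsilon^{-1}e^{-1/\varepsilon}).\tag{18}$$

*Proof of Theorem 4(a) and of its last assertion.* Choose a smooth even function $\chi$, supported in $[-1/2,1/2]$, whose Fourier transform satisfies $\hat\chi\ge0$ and $\hat\chi(0)>0$. The convolution square of a nonnegative even bump function has these properties. Put
$$\chi_k(t)=\chi(t-\tfrac32)\cos\big(2^k(t-\tfrac32)\big),\qquad a=\sum_{k\ge1}\mu_k2^{-k}\chi_k,\qquad b=\sum_{k\ge1}2^{-k\alpha}\chi_k,$$
where $\mu_k\ge0$ is summable. Then $a\in C^1$ and $b\in C^\alpha$. By (18) and Plancherel's theorem,
$$1-p_\varepsilon=\frac{m_\varepsilon}{2\pi}\int_{\mathbb R}\frac{\xi^2}{1+\varepsilon^2\xi^2}\,\hat a(\xi)\overline{\hat b(\xi)}\,d\xi+o(1).$$
Each $\hat\chi_k$ is a nonnegative function times the common factor $e^{-3\mathrm i\xi/2}$. Hence, for every $k$,
$$\hat a(\xi)\overline{\hat b(\xi)}\ge\tfrac14\mu_k2^{-k(1+\alpha)}\hat\chi(\xi-2^k)^2.$$
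Integrating over a neighbourhood of $\xi=2^k$ of fixed length, we obtain for large $k$
$$|p_\varepsilon|\ge c\mu_k\varepsilon^{\alpha-1}-2,\qquad2^{-k-1}<\varepsilon\le2^{-k}.$$
Choose $\mu_k$ by (17), requiring in addition that $2^{k_j(1-\alpha)}\ge j^3$. Then (13) gives (a). The choice $\mu_k=k^{-2}$ gives the last assertion of the theorem. ∎

The same model shows that the approximation of the follower's control needs more smoothness than the approximation of the costs.

**Proposition 3.** *For every $\gamma\in(0,1)$, there is a game satisfying all the assumptions (A1)–(A7) of [1], with $B_v\in C^{2+\gamma}$, such that*
$$c_1\varepsilon^\gamma\le v_\varepsilon^*(3/2)\le c_2\varepsilon^\gamma$$
*for some $c_1,c_2>0$ and all small $\varepsilon$.*

*Proof.* Take $b=0$ and $d=1$. Let $a\in C^{2+\gamma}$ be supported in $[1,2]$, with $\ddot a(t)=|t-3/2|^\gamma$ near $3/2$. The assumption (A7) holds by Remark 1. By (18),
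$$v_\varepsilon^*(3/2)=m_\varepsilon\varepsilon^\gamma\int_0^\infty\tau^\gamma e^{-\tau}d\tau+o(\varepsilon),$$
and $m_0\le m_\varepsilon\le1$. ∎

**Remark 4.** At an interior point, the approximation $\widehat v$ of [1, Section 5.1] equals an $\varepsilon$-free number up to exponentially small terms. By Proposition 3, the estimate $|v^*-\widehat v|\le c\varepsilon$ stated there cannot hold under (A1)–(A7) alone. No assumption $B_v\in C^\alpha$ with $\alpha<3$ is sufficient for it.

### 6.4 Growth caused by the input matrix and the state weight together

Let $\alpha+\beta\le1$. Take $b\in C^\alpha$ and $q\in C^\beta$ which vanish at $0$ and on $[1,3]$, with $|b|,|q|\le1$. Put $D=H^TH$, where
$$\begin{aligned}B&=\mathrm{col}(1,b),&H&=(1-bq,\ q)&&\text{if }\beta\le\alpha,\\B&=\mathrm{col}(1-bq,\ b),&H&=(1,\ q)&&\text{if }\alpha<\beta.\end{aligned}$$
In both cases $HB=1$, $B\in C^\alpha$ and $H\in C^\beta$. So the game belongs to $\mathcal G(\alpha,\beta)$.

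The follower tries to keep $Hz$ near zero. The next lemma shows that doing so amplifies the remaining component of $z$.

**Lemma 4.** *Suppose that $b$ and $q$ are Lipschitz. Put*
$$Y(t)=\exp\int_0^tq\,\dot b\,d\tau,\qquad\omega=|\dot b|+|\dot q|,\qquad\Gamma=\Big\|\frac\omega Y\Big\|\,\Big\|\frac{\omega Y}{Y(1)}\Big\|.$$
*If $400\,\varepsilon\,\Gamma\,Y(1)\le1$, then $p_\varepsilon\ge Y(1)/2$.*

*Proof.* Put $y=Hz$, $x=B_1Z_2-B_2Z_1$ and $H^\perp=\mathrm{col}(-H_2,H_1)$. Then $z=By+H^\perp x$, and every trajectory satisfies
$$\dot x=(H\dot B)x+(\dot B_1B_2-\dot B_2B_1)y,\qquad x(0)=1.\tag{19}$$
Since $|B|,|H|\le\sqrt5$ and $|\dot B|,|\dot H|\le2\omega$, the coefficient of $y$ is at most $5\omega$ in absolute value.

Let $X(t)=\exp\int_0^tH\dot B$. In the two cases, $X=Y$ and $X=Ye^{-bq}$, respectively. Thus $e^{-1}\le X/Y\le e$ and $X(1)=Y(1)$.

The curve $z=H^\perp X$ starts at $\mathrm{col}(0,1)$ and has $y=0$. It also satisfies $B_1\dot Z_2-B_2\dot Z_1=\dot X-(H\dot B)X=0$. So it is the trajectory of the control $v=H\dot z=-\dot Hz$, and $|v|\le5\omega X$.

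Comparing costs with this control, we see that the optimal trajectory has $\|y\|\le5\varepsilon\|\omega X\|$. By (19), on the optimal trajectory,
$$\Big|\frac{x(1)}{Y(1)}-1\Big|\le5\Big\|\frac\omega X\Big\|\,\|y\|\le25e^2\varepsilon\,\Gamma\,Y(1)\le\frac12.$$
Finally, $x(1)=Z_2(1)=p_\varepsilon$. ∎

*Proof of Theorem 4(b), (c).* Let $\Theta(\varepsilon)$ denote $\varepsilon^{\delta-2}$ in the case (b), and $\phi(\varepsilon)\varepsilon^{-2}$ in the case (c). Starting from $b=q=0$, we construct Lipschitz pairs $(b_k,q_k)$ and numbers $\varepsilon_k<1/k$ such that the $k$-th pair satisfies
$$p_{\varepsilon_k}^2>k\,\Theta(\varepsilon_k).\tag{20}$$
At each step, the change of the pair will be as small as we wish in the uniform norm.

By (4), for a fixed $\varepsilon$, the number $p_\varepsilon$ depends continuously on $(b,q)$ in this norm. We can therefore make the successive changes so small that the uniform limit $(b,q)$ satisfies (20) for every $k$. Then (13) gives the required bounds for large $k$. It remains to describe one step and to check the smoothness of the limit.

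*Case (b): $\alpha+\beta=1$.* Put $\lambda=4/\delta$. For a set $\mathcal S$ of integers $j\ge j_0$, define on $[0,1]$
$$b=\sum_{j\in\mathcal S}2^{-j\alpha}\sin(2^j\pi t),\qquad q=\lambda\sum_{j\in\mathcal S}2^{-j\beta}\big(\cos(2^j\pi t)-1\big).$$
Here $j_0\ge1$ is so large that $|b|,|q|\le1$ for every such set. For every $\mathcal S$, finite or infinite, $b\in C^\alpha$ and $q\in C^\beta$.

Let $\mathcal S$ be finite, with $\#\mathcal S$ elements and the largest element $N$. Then
$$\ln Y(t)=\lambda\pi\sum_{l,j\in\mathcal S}2^{(j-l)\beta}\int_0^t\big(\cos(2^l\pi\tau)-1\big)\cos(2^j\pi\tau)\,d\tau.$$
The integral equals $t/2+O(2^{-j})$ for $l=j$. For $l\ne j$ it is $O(2^{-j})$, because $|2^l\pm2^j|\ge2^{j-1}$. Since $\sum_{l,j\ge1}2^{-l\beta-j\alpha}<\infty$, we get
$$\ln Y(t)=\tfrac12\lambda\pi t\,\#\mathcal S+O(1),$$
uniformly in $\mathcal S$ and $t\in[0,1]$. Hence $1/Y$ and $Y/Y(1)$ are uniformly bounded. Since $\omega\le c2^N$, we have $\Gamma\le c4^N$, with $c$ independent of $\mathcal S$.

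At the $k$-th step, add the integers $l,l+1,\dots,N$ to $\mathcal S$. A large $l$ makes the change uniformly small, whatever $N$ is. For $N\ge2l$, we have $\#\mathcal S\ge N/2$, and so $Y(1)\ge ce^{\pi N/\delta}$.

Take $\varepsilon_k=Y(1)^{-1-\delta/2}$. Since $4<e^{\pi/2}$,
$$\varepsilon_k\Gamma\,Y(1)\le c\,(4e^{-\pi/2})^N\to0\qquad\text{as }N\to\infty.$$
For large $N$, Lemma 4 gives $p_{\varepsilon_k}^2\ge Y(1)^2/4$, while $\Theta(\varepsilon_k)=Y(1)^{2-\delta^2/2}$. Thus (20) holds for large $N$.

*Case (c): $\alpha+\beta<1$.* Fix an integer $\nu\ge2/(1-\alpha-\beta)$, and put $h_j=2^{-\nu j}$. A *cell of level $j$* is an interval of length $2^{-j}$ on which
$$b=h_j^\alpha\sin^2(\pi\tau/h_j),\qquad q=h_j^\beta\max\{\sin(2\pi\tau/h_j),0\},$$
where $\tau$ is the time measured from its left end. The cell contains an integer number of periods. On it, $q\dot b\ge0$ and $\omega\le3\pi/h_j$. Across it, $\ln Y$ increases by
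$$\frac\pi4\,2^{-j}h_j^{\alpha+\beta-1}\ge2^{j-1}.$$

At the $k$-th step, append to the cells already placed a row of cells of the levels
$$l,\ l+1,\ \dots,\ N,\ N,\ \dots,\ l+1,\ l,$$
where $l\ge k+2$. The first row starts at $t=0$, and $b=q=0$ outside the cells. The $k$-th row is shorter than $2^{-k}$, so all the rows fit into $[0,1]$. A large $l$ makes the change uniformly small, whatever $N$ is.

The functions $b$ and $q$ vanish at the ends of every period. On each period, their seminorms in $C^\alpha$ and $C^\beta$, respectively, are at most $2\pi$. Therefore the limit functions belong to $C^\alpha$ and $C^\beta$.

Fix $l$ and the earlier rows. Since $Y$ is nondecreasing, $1/Y\le1$ and $Y/Y(1)\le1$ everywhere. Each new cell of level $j>l$ has a cell of level $j-1$ somewhere before it and another one somewhere after it. So, on this cell,
$$\max\{1/Y,\ Y/Y(1)\}\le\exp(-2^{j-2}).$$
The series $\sum_jh_j^{-2}\exp(-2^{j-1})$ converges. Hence $\Gamma\le\Gamma_k$, where $\Gamma_k$ does not depend on $N$. On the other hand, $Y(1)\to\infty$ as $N\to\infty$.

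Take $\varepsilon_k=(400\,\Gamma_kY(1))^{-1}$. By Lemma 4,
$$p_{\varepsilon_k}^2\ge(800\,\Gamma_k)^{-2}\varepsilon_k^{-2}.$$
For large $N$, we have $\varepsilon_k<1/k$ and $k\phi(\varepsilon_k)<(800\,\Gamma_k)^{-2}$. This gives (20) and completes the proof. ∎

## 7 Conclusions

The worst-case behaviour of the optimal costs in the Stackelberg game with cheap control of the follower was determined in every class $\mathcal G(\alpha,\beta)$. The $O(\varepsilon)$ approximation of these costs in [1] has the best possible order. It remains valid down to $B_v\in C^{3/2}$ and $D_v\in C^{1/2}$, and neither exponent can be lowered. For $\alpha<1$, both optimal costs can be unbounded although the nondegeneracy condition (A4) holds. Their worst growth exponent is discontinuous on the line $\alpha+\beta=1$, which is the boundary of the range of Young integration.

The lower bounds concern the classes as a whole. In the examples, the leader controls the state it pays for but does not influence the follower's response. Two questions are left open: (a) the sharp growth exponents for a leader who controls all the coordinates directly; (b) the corresponding classification for feedback solutions.

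## References

[1] Glizer, V.Y., Turetsky, V.: Suboptimal open-loop solution of a Stackelberg linear-quadratic differential game with cheap control of a follower: analytical/numerical study. arXiv:2512.09476 (2025)

[2] Glizer, V.Y., Kelis, O.: Singular Linear-Quadratic Zero-Sum Differential Games and $H_\infty$ Control Problems: Regularization Approach. Birkhäuser, Cham (2022)

[3] Glizer, V.Y., Turetsky, V.: One class of Stackelberg linear-quadratic differential games with cheap control of a leader: asymptotic analysis of an open-loop solution. Axioms **13** (2024)

[4] Glizer, V.Y., Turetsky, V.: Asymptotic solution of a cheap control game with slow and fast state variables. arXiv:2604.25236 (2026)

[5] Jameson, A., O'Malley, R.E.: Cheap control of the time-invariant regulator. Appl. Math. Optim. **1**, 337–354 (1975)

[6] Francis, B.A., Glover, K.: Bounded peaking in the optimal linear regulator with cheap control. IEEE Trans. Automat. Control **23**, 608–617 (1978)

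[7] Guerra, M., Sarychev, A.: Measuring singularity of generalized minimizers for control-affine problems. arXiv:0809.2363 (2008)

[8] Diehl, J., Friz, P., Gassiat, P.: Stochastic control with rough paths. arXiv:1303.7160 (2013)

[9] Allan, A.L., Cohen, S.N.: Pathwise stochastic control with applications to robust filtering. arXiv:1902.05434 (2019)

[10] Goh, B.S.: The second variation for the singular Bolza problem. SIAM J. Control **4**, 309–325 (1966)

[11] Nitsche, J.: Ein Kriterium für die Quasi-Optimalität des Ritzschen Verfahrens. Numer. Math. **11**, 346–348 (1968)

[12] Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)

[13] Lyons, T.: Differential equations driven by rough signals (I): an extension of an inequality of L.C. Young. Math. Res. Lett. **1**, 451–464 (1994)

[14] Kurzweil, J., Jarník, J.: Limit processes in ordinary differential equations. Z. Angew. Math. Phys. **38**, 241–256 (1987)
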